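# When Is the Least Vulnerable Multi-Class Classifier Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier leaks information whenever a probing line crosses its decision boundary. Can a defender who wants the fewest crossings afford to stay linear? We consider classifiers on the $D$-dimensional cube whose classes have volume at most $1/K$. We determine the least expected number of crossings asymptotically, as $K,D\to\infty$ at any relative speed. We then prove that linear classifiers attain it if and only if $(\ln K)/D\to\infty$. When this ratio is bounded, every classifier with convex classes loses a constant factor.

## 1 Introduction

An adversary who sees only labels can locate a decision boundary by searching along lines. Such searches drive the attacks on linear classifiers [10] and on convex-inducing classifiers [13]. For multi-class linear classifiers, Xiao, Stibor and Eckert [19] measured the exposure by the expected number of classes on a random line, which they called the *vulnerability to linear probing*. They expressed it through the area of the decision boundary and suggested penalizing that area in training. Their only lower bound is the trivial one. This leaves open how much such a defense can achieve, and whether a linear classifier can achieve it.

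Geometrically, the defender has to cut a cube into small parts with little area. The problem of a single part is studied in [3, 7, 20]. For many parts, Milman and Neeman [11] proved that under the Gaussian measure the optimum is a linear classifier, provided the dimension is large enough. Transporting their theorem to the cube as in [3] gives an area of at least $(\sqrt{2\pi}-o(1))\sqrt{\ln K}$. For periodic tilings, curved tiles of small area were constructed in [1, 8], and convex ones in [12]. Recently, Novaga and Song [14] showed that the best convex lattice tile has asymptotically $\sqrt2$ times the area of a ball of equal volume.

We show that on the cube, unlike in Gaussian space, linearity has a price, and we find exactly when it is paid. The contributions are as follows.

1. We prove that linear classifiers are asymptotically optimal if and only if $(\ln K)/D\to\infty$. The same holds for classifiers with arbitrary convex classes (Theorem 5).
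2. We prove that the least area over all classifiers is asymptotic to $\sqrt{D\,\Gamma(\ln K/D)/2}$, where $\Gamma$ is the value of a one-dimensional variational problem (Theorem 4).
3. We give a randomized construction that attains this value. For $\ln K=o(D)$ the optimum is $(\pi+o(1))\sqrt{\ln K}$. For linear classifiers, the constant is bounded away from $\pi$ and is at most $3.441$.

## 2 Problem Setup

The feature space is $\mathcal X=(0,1)^D$, and $|\cdot|$ denotes the volume of a set. We write $\gamma$ for the standard Gaussian measure and put $R=(\ln K)/D$. Asymptotic statements refer to sequences with $K,D\to\infty$ unless stated otherwise.

### 2.1 Balanced Classifiers

A *classifier* $f$ is a partition of $\mathcal X$, up to null sets, into finitely many classes $\mathcal X_k$ of positive volume and finite perimeter. It is *convex* if every class is convex. It is *linear* if
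$$f(\mathbf x)=\operatorname*{argmax}_k\ \mathbf w_k\cdot\mathbf x+b_k .$$
Since there may be more than $D$ classes, we do not require the $\mathbf w_k$ to be independent.

Tiny classes in the corners create almost no boundary, so the volumes must be constrained. We call $f$ *$K$-balanced* if $|\mathcal X_k|\le1/K$ for all $k$. Such a classifier has at least $K$ classes.

### 2.2 Vulnerability to Linear Probing

The *decision boundary* $F$ is the union of the reduced boundaries of the classes inside $\mathcal X$. Its area $A(f)$ is half the sum of their perimeters relative to $\mathcal X$.

Let $G$ be a line drawn from the motion-invariant measure, conditioned to meet $\mathcal X$. Let $Z$ be one plus the number of points of $F\cap G$. For a convex classifier, $Z$ is almost surely the number of classes that $G$ meets, as in [19]. The line crosses the surface of the cube twice, and this surface has area $2D$. The Cauchy–Crofton formula therefore gives
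$$\mathbb E Z=1+A(f)/D. \tag{1}$$
(The computation in [19] has $2D$ in place of $D$ here. This affects none of our comparisons.)

Let $A_{\rm all}\le A_{\rm cvx}\le A_{\rm lin}$ be the infima of $A(f)$ over all, convex, and linear $K$-balanced classifiers. By (1), their ratios are the ratios of the least expected numbers of crossings.

### 2.3 Densities of One Feature

Let $\mathcal P$ be the set of probability densities $\rho$ on $[0,1]$ with $\sqrt\rho\in W^{1,2}$, equipped with the uniform norm. The *entropy* and the *Fisher information* are
$$H(\rho)=\int_0^1\rho\ln\rho,\qquad J(\rho)=4\int_0^1\big((\sqrt\rho)'\big)^2=\int_{\rho>0}\frac{\rho'^2}{\rho}.$$
By Cauchy–Schwarz, $\int|\rho'|\le\sqrt{J(\rho)}$. Hence
$$\|\rho-1\|_\infty\le\sqrt{J(\rho)},\qquad 0\le H(\rho)\le\ln\big(1+\sqrt{J(\rho)}\big). \tag{2}$$
The functional $H$ is continuous. The functional $J$ is convex and has compact sublevel sets.

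For $0<\eta<1/2$ and a smooth positive density $\rho$, put $\psi=(\ln\rho)'$ and $J_\eta(\rho)=\int_\eta^{1-\eta}\rho\psi^2$. We call $\rho$ *$\eta$-log-concave* if
$$\psi'\le\eta\min\{1,|\psi|\}\quad\text{on }[\eta,1-\eta]. \tag{3}$$
In that case $\rho(x)e^{-\eta x^2/2}$ is log-concave on $[\eta,1-\eta]$. So a uniform limit of such densities, with $\eta\to0$, is log-concave.

### 2.4 Channels

A *channel* is a random element $\rho$ of $\mathcal P$ with $\mathbb E\rho(x)=1$ for all $x$ and $\mathbb EJ(\rho)<\infty$. It describes the posterior density of a uniform feature after a noisy observation. Define
$$\Gamma(R)=\inf\{\mathbb EJ(\rho):\rho\text{ is a channel with }\mathbb EH(\rho)\ge R\}. \tag{4}$$
Smooth partitions of unity with short supports show that $\Gamma$ is finite. It is nondecreasing, and it is convex because channels can be mixed. In particular, it is continuous on $(0,\infty)$.

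## 3 Theory of Least Vulnerability

We first show that log-concave densities use Fisher information inefficiently. We then extract from any classifier a random density whose Fisher information is controlled by $A(f)$. For a convex classifier this density is almost log-concave, and the gap follows.

The inequality in the first lemma is due to Weissler [18], and the proof by heat flow goes back to [6]. We include the proof because we need the remainder terms.

**Lemma 1.** *Let $\rho\in\mathcal P$, let $\rho_s$ solve $\partial_s\rho_s=\rho_s''$ with Neumann conditions and $\rho_0=\rho$, and put $\phi_s=\sqrt{\rho_s}$. Then*
$$H(\rho)-H(\rho_s)=\int_0^sJ(\rho_r)\,dr,\qquad J(\rho)-J(\rho_s)=\int_0^s\!\!\int_0^1\Big(8\phi_r''^2+\frac{8\phi_r'^4}{3\phi_r^2}\Big)dx\,dr. \tag{5}$$
*Moreover, $J(\rho)\ge2\pi^2H(\rho)$, with equality only for $\rho\equiv1$.*

*Proof.* For $r>0$, the function $\rho_r$ extends to a smooth, positive, even, $2$-periodic function. Integration by parts gives $\partial_rH(\rho_r)=-J(\rho_r)$ and
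$$\partial_rJ(\rho_r)=-2\int\rho_r\big((\ln\rho_r)''\big)^2=-8\int\Big(\phi_r''-\frac{\phi_r'^2}{\phi_r}\Big)^2 .$$
Expand the square and use $\int\phi''\phi'^2/\phi=\frac13\int\phi'^4/\phi^2$. Convexity and lower semicontinuity give $J(\rho_r)\to J(\rho)$ as $r\to0$, so (5) follows.

Since $\phi_r'$ vanishes at both ends, Wirtinger's inequality gives $8\int\phi_r''^2\ge2\pi^2J(\rho_r)$. Now let $s\to\infty$. The quartic term is positive unless $\rho\equiv1$. □

Let $c_*$ be the infimum of $J(\rho)/(2H(\rho))$ over nonconstant log-concave $\rho\in\mathcal P$.

**Lemma 2.** *We have $c_*>\pi^2$. Moreover, let $0<c<c_*$ and let $\eta$ be small enough. Then $J(\rho)\ge2cH(\rho)$ for every smooth positive density that is $\eta$-log-concave or satisfies $J_\eta(\rho)\le\eta J(\rho)$.*

*Proof.* Consider nonconstant $\rho_n\in\mathcal P$ with $\limsup J(\rho_n)/(2H(\rho_n))\le c$, for any finite $c$. By (2), $J(\rho_n)$ is bounded. Along a subsequence, one of the following holds.

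(I) $\rho_n\to\rho\not\equiv1$ uniformly, and $J(\rho)\le2cH(\rho)$.

(II) $\rho_n\to1$ uniformly. Put $\sigma_n=\|\ln\rho_n\|_2$ and $g_n=(\ln\rho_n)/\sigma_n$. Taylor expansion gives $H(\rho_n)\sim\sigma_n^2/2$, $J(\rho_n)\sim\sigma_n^2\int g_n'^2$ and $\int g_n\to0$. So we may assume $g_n\to g$ uniformly and weakly in $W^{1,2}$, where
$$\int g=0,\qquad\int g^2=1,\qquad\int g'^2\le c .$$

Suppose $c_*=\pi^2$, and take a minimizing sequence. Case (I) contradicts Lemma 1. In case (II), $g$ is concave, while equality in Poincaré's inequality forces $g=\pm\sqrt2\cos\pi x$. This is impossible, so $c_*>\pi^2$.

Now suppose the second claim fails for densities $\rho_n$ with $\eta_n\to0$. We may assume that they all satisfy the same one of its two hypotheses.

Suppose they are $\eta_n$-log-concave. In case (I), the limit is log-concave, which contradicts $c<c_*$. In case (II), $g_n''\le\eta_n|g_n'|$ on $[\eta_n,1-\eta_n]$, and the right side tends to $0$ in $L^2$. So $g$ is concave. Testing $c_*$ on densities proportional to $e^{\theta g}$, with $\theta\to0$, gives $\int g'^2\ge c_*$, a contradiction.

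Suppose instead that $J_{\eta_n}(\rho_n)\le\eta_nJ(\rho_n)$. Then the limit $\rho$ in (I), or $g$ in (II), has zero derivative on $(0,1)$. But neither is constant. □

Lemma 2 will handle $R\to0$. For positive $R$ we use a variational argument, which does not require knowing the optimal channel.

**Lemma 3.** *Let $R>0$. If a channel $\rho$ is almost surely log-concave and $\mathbb EH(\rho)\ge R$, then $\mathbb EJ(\rho)>\Gamma(R)$.*

*Proof.* Suppose $\mathbb EJ(\rho)=\Gamma(R)$, and let $\lambda\ge0$ be a subgradient of $\Gamma$ at $R$. Every channel $\tilde\rho$ satisfies $\mathbb EJ(\tilde\rho)\ge\Gamma(R)+\lambda(\mathbb EH(\tilde\rho)-R)$. Therefore
$$\mathbb E[J(\rho)-J(\tilde\rho)]\le\lambda\,\mathbb E[H(\rho)-H(\tilde\rho)]. \tag{6}$$

First take $\tilde\rho=(\rho+\theta)/(1+\theta)$ with $\theta\to0$. Since $(\rho+\theta)\ln(\rho+\theta)\ge\rho\ln\rho+\theta\ln\theta$, the right side of (6) is at most $O(\theta\ln(1/\theta))$. On the other hand,
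$$J(\rho)-J(\tilde\rho)\ge\int_{\rho>0}\frac{\theta\rho'^2}{\rho(\rho+\theta)}\ge\theta\int_0^1\big((\ln(\rho+\theta))'\big)^2 .$$
If $\rho$ has a zero, the last expression is at least $\theta\ln^2(1/\theta)$, because $\max\rho\ge1$. So $\rho$ is almost surely positive on $[0,1]$.

Next take $\tilde\rho=\rho_s$. By (5) and (6),
$$\mathbb E\,\frac8s\int_0^s\|\phi_r''\|_2^2\,dr\le\lambda\,\mathbb EJ(\rho).$$
By Fatou's lemma, almost surely $\|\phi_r''\|_2$ is bounded along some sequence $r\to0$. Each $\phi_r'$ vanishes at $0$ and $1$. By the Arzelà–Ascoli theorem, $\sqrt\rho$ is $C^1$ and its derivative vanishes there too.

Thus the concave function $\ln\rho$ has zero slope at both ends, and so it is constant. This contradicts $\mathbb EH(\rho)>0$. □

For large $R$, the ends of the interval become irrelevant.

**Lemma 4.** *Fix $C$. If a random $\rho\in\mathcal P$ has $\mathbb E\rho\le C$ pointwise and $\mathbb EJ(\rho)\le\Lambda$, then $\mathbb EH(\rho)\le\frac12\ln\frac{\Lambda}{2\pi e}+o(1)$ as $\Lambda\to\infty$.*

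*Proof.* Put $r=\Lambda^{-1/2}$ and $S=\rho(0)+\rho(1)$. Extend $\sqrt\rho$ to $\mathbb R$ by letting it fall linearly to zero on $[-r,0]$ and $[1,1+r]$. Its square $g$ has mass $M=1+rS/3$ and Fisher information $J(g)=J(\rho)+4S/r$.

Stam's inequality [16] states that $H\le\frac12\ln(J/2\pi e)$ for probability densities on $\mathbb R$. Apply it to $g/M$, and use $\ln u\le u-1$ with $u=J(g)/(M\Lambda)$:
$$H(\rho)-\frac{2r}e\le\int g\ln g\le M\ln M+\frac M2\ln\frac\Lambda{2\pi e}+\frac{J(g)}{2\Lambda}-\frac M2 .$$
We have $\mathbb EM=1+O(r)$ and $\mathbb EJ(g)\le(1+O(r))\Lambda$. By (2), $M$ is bounded in $L^2$, so $\mathbb E[M\ln M]\to0$. Taking expectations finishes the proof. □

We now turn to classifiers. The Gaussian multi-bubble theorem [11] concerns partitions of $\mathbb R^n$ into $N\le n+1$ cells of prescribed positive Gaussian measures. It states that the Gaussian-weighted boundary area is minimized by the Voronoi cells of $N$ equidistant points.

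**Lemma 5.** *A finite partition of $\mathbb R^n$ with Gaussian measures $p_k>0$ has Gaussian boundary area at least $\sum_kp_k\sqrt{\ln(1/p_k)}-3$.*

*Proof.* Add dummy coordinates and apply [11]. We may then assume that the label of $\boldsymbol\xi\in\mathbb R^N$ is $k^*=\operatorname{argmax}_k(\xi_k+b_k)$. Every outer normal of cell $k$ has $k$-th coordinate $-1/\sqrt2$. By the divergence theorem, the boundary area is $\mathbb E\xi_{k^*}/\sqrt2$, where $\boldsymbol\xi\sim\gamma$.

Let $m$ be the median of $M=\max_k(\xi_k+b_k)$, and put $a_k=m-b_k\ge0$. Label $k$ wins if its score exceeds $m$ and no other score does. Hence
$$p_k\ge\tfrac12\,\mathbb P(\xi_k>a_k)\ge(8\pi)^{-1/2}e^{-(a_k+1)^2/2},$$
which gives $a_k\ge\sqrt{2\ln(1/p_k)}-3$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le1$, so $\mathbb EM\ge m-1$. Finally,
$$\mathbb E\xi_{k^*}=\mathbb EM-m+\sum_kp_ka_k\ge\sum_kp_k\sqrt{2\ln(1/p_k)}-4 .\qquad\square$$

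We will apply Lemma 5 at a small scale $\sqrt t$. For $y\in\mathbb R$, let $\nu_y$ be the normal law $N(y,t)$ conditioned on $(0,1)$. Averaging against $\nu_y$ need not preserve log-concavity. The next lemma bounds the defect relative to the slope. This is needed because the slopes are tiny when $D$ is much larger than $\ln K$.

**Lemma 6.** *Let $0<\eta<1/2$ and let $t$ be small enough in terms of $\eta$. For every log-concave $\varphi:(0,1)\to[0,1]$ with positive integral, the function $\psi(y)=\frac d{dy}\ln\int\varphi\,d\nu_y$ satisfies (3).*

*Proof.* Let $h(y)$ be the $N(y,t)$-measure of $(0,1)$. It is log-concave, so $\kappa=-(\ln h)''\ge0$. The mean $\mu(y)$ of $\nu_y$ increases from $0$ to $1$, and
$$\operatorname{Var}\nu_y=t\mu'(y)=t-t^2\kappa(y).$$
Let $\tilde\nu$ be the normalization of $\varphi\nu_y$, and choose $z$ so that $\mu(z)$ is its mean.

The function $d\tilde\nu/d\nu_z$ is log-concave. It is therefore at least $1$ on an interval, with ends $x_1,x_2$, and less than $1$ outside. Thus $\int(x-x_1)(x-x_2)\,d(\tilde\nu-\nu_z)\le0$. Since the means agree, $\operatorname{Var}\tilde\nu\le\operatorname{Var}\nu_z$. Differentiating under the integral now gives
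$$\psi(y)=\frac{\mu(z)-\mu(y)}t,\qquad\psi'(y)=\frac{\operatorname{Var}\tilde\nu-\operatorname{Var}\nu_y}{t^2}\le\kappa(y)-\kappa(z).$$

As $t\to0$, both $\kappa$ and $\kappa'$ tend to zero uniformly on $[\eta/2,1-\eta/2]$. Take $t\le\eta/4$ so small that $\kappa,|\kappa'|\le\eta$ there. Then $\mu'\ge1/2$ there as well. For $y\in[\eta,1-\eta]$ we get $\psi'(y)\le\eta$. If $|\psi(y)|<1$, then $|\mu(z)-\mu(y)|<\eta/4$, which forces $|z-y|\le\eta/2$. It follows that $|z-y|\le2t|\psi(y)|$, and so $\psi'(y)\le\eta|\psi(y)|$. □

The following theorem reduces $D$ features to one. Its change of measure is in the spirit of strong converses in information theory [17]. The standard facts on entropy and Gaussian concentration that it uses can be found in [2].

**Theorem 1.** *For $0<\epsilon<1/2$ there is $C=C(\epsilon)$ with the following property. Let $f$ be $K$-balanced, $K\ge2$, and put $a=\max\{A(f),\sqrt{\ln K}\}$. Then there is a random smooth positive density $\rho$ such that*
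$$D\,\mathbb EJ(\rho)\le(2+O(\epsilon))a^2,\qquad D\,\mathbb EH(\rho)\ge\ln K-C, \tag{7}$$
$$\mathbb E\rho\le C,\qquad H(\mathbb E\rho)\le C/D. \tag{8}$$
*If $f$ is convex, $0<\eta<1/2$ and $K\ge K_0(\epsilon,\eta)$, then the event $B$ that $\rho$ is not $\eta$-log-concave satisfies*
$$\mathbb P(B)\le\eta,\qquad\mathbb E[\mathbf 1_BJ_\eta(\rho)]\le\eta^2\,\mathbb EJ(\rho). \tag{9}$$

*Proof.* *Smoothing.* Put $t=\epsilon^{-4}a^{-2}$. Let $\mathbf X$ be uniform on $\mathcal X$, let $\boldsymbol\xi\sim\gamma$ be independent of it, and set $\mathbf Y=\mathbf X+\sqrt t\,\boldsymbol\xi$. Given $\mathbf Y=\mathbf y$, the law of $\mathbf X$ is $\nu_{\mathbf y}=\bigotimes_d\nu_{y_d}$. Put $p_k(\mathbf y)=\nu_{\mathbf y}(\mathcal X_k)>0$. Using fresh randomness, draw a label $U$ with probabilities $p_k(\mathbf Y)$, and let $\ell=-\ln p_U(\mathbf Y)$. Call this joint law $\mathbb P_0$.

By the contraction theorem [5], applied in each coordinate, $\nu_{\mathbf y}$ is the image of $\gamma$ under a $\sqrt t$-Lipschitz diffeomorphism $T:\mathbb R^D\to\mathcal X$. Hence $\int|\nabla(u\circ T)|\,d\gamma\le\sqrt t\int|\nabla u|\,d\nu_{\mathbf y}$ for smooth $u$. By approximation, the same holds for weighted perimeters. Apply Lemma 5 to the sets $T^{-1}(\mathcal X_k)$ and average over $\mathbf Y$. The densities of $\nu_{\mathbf Y}$ average to $1$ at every point of $\mathcal X$, so
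$$\mathbb E_0\sqrt\ell\le\sqrt t\,A(f)+3\le\epsilon^{-2}+3. \tag{10}$$

Let $\Delta$ be the mean of $\nu_{\mathbf y}$ conditioned on $\mathcal X_k$, minus its unconditional mean. Then $\nabla\ln p_k=\Delta/t$. Gaussian concentration for $\mathbf v\cdot T$ and Jensen's inequality give $p_ke^{\mathbf v\cdot\Delta}\le e^{t|\mathbf v|^2/2}$ for all $\mathbf v$. Taking $\mathbf v=\Delta/t$ yields
$$|\nabla\ln p_k|^2\le(2/t)\ln(1/p_k). \tag{11}$$

*Change of measure.* Let $L=(1+\epsilon)^2(\epsilon^{-2}+3)^2$. By (10) and Markov's inequality, $\mathbb P_0(\ell\le L)\ge\epsilon/2$. Hence
$$m:=\mathbb E_0e^{-\epsilon\ell}\ge(\epsilon/2)e^{-\epsilon L}.$$
From now on we use the law $d\mathbb P=m^{-1}e^{-\epsilon\ell}d\mathbb P_0$. Its relative entropy with respect to $\mathbb P_0$ is nonnegative, so
$$\mathbb E\ell\le\epsilon^{-1}\ln(1/m)\le(1+O(\epsilon))\epsilon^{-4}. \tag{12}$$
With respect to counting measure, Lebesgue measure and $\gamma$, the triple $(U,\mathbf X,\boldsymbol\xi)$ now has density $q_k/m$, where
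$$q_k(\mathbf x,\boldsymbol\xi)=p_k(\mathbf x+\sqrt t\,\boldsymbol\xi)^{1+\epsilon}.$$
Choose a feature $d$ uniformly and independently. Let $\rho$ be the conditional density of $X_d$ given $d$, $U$, $\boldsymbol\xi$ and the other coordinates of $\mathbf X$.

*Proof of (7).* By (11) and (12),
$$\mathcal J:=D\,\mathbb EJ(\rho)=\mathbb E|\nabla_{\mathbf x}\ln q_U|^2\le(1+\epsilon)^2(2/t)\,\mathbb E\ell\le(2+O(\epsilon))a^2 .$$
Let $Q_k(\boldsymbol\xi)=\int_{\mathcal X}q_k\,d\mathbf x$. Then $m_k:=\int Q_k\,d\gamma\le|\mathcal X_k|\le1/K$. The Gaussian logarithmic Sobolev inequality and Cauchy–Schwarz give
$$\int Q_k\ln\frac{Q_k}{m_k}\,d\gamma\le\frac12\int\frac{|\nabla Q_k|^2}{Q_k}\,d\gamma\le\frac t2\iint\frac{|\nabla_{\mathbf x}q_k|^2}{q_k}\,d\mathbf x\,d\gamma .$$
Summing over $k$ and dividing by $m$, we get $\mathbb E\ln Q_U\le-\ln K+t\mathcal J/2$. Tensorization of entropy, applied to the conditional density $q_U/Q_U$ of $\mathbf X$, now gives
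$$D\,\mathbb EH(\rho)\ge\mathbb E\ln(q_U/Q_U)\ge\ln K-(1+\epsilon)\mathbb E\ell-t\mathcal J/2\ge\ln K-C .$$

*Proof of (8).* The continuous function $\mathbb E\rho$ is the average of the $D$ marginal densities of $\mathbf X$. The density of $\mathbf X$ is at most $1/m$, so $\mathbb E\rho\le1/m$. The entropies of the marginals sum to at most the entropy of the joint density, which is at most $\ln(1/m)$. Convexity of $H$ gives the second bound.

*Proof of (9).* The density $\rho(x)$ is proportional to $\big(\int\varphi\,d\nu_{x+\sqrt t\xi_d}\big)^{1+\epsilon}$. Here $\varphi(s)$ is the measure, under $\bigotimes_{i\ne d}\nu_{Y_i}$, of the section of $\mathcal X_U$ at $x_d=s$. It is log-concave, since marginals of log-concave functions are log-concave [15].

Note that $t\le\epsilon^{-4}/\ln K$. For large $K$, Lemma 6 with $\eta/2$ in place of $\eta$ shows that
$$B\subseteq B':=\{\sqrt t\,|\xi_d|>\eta/2\}.$$
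By Chebyshev's inequality, $\mathbb P(B')\le4t/(m\eta^2)$, which gives the first bound. For the second, write
$$\mathbb E[\mathbf 1_{B'}J_\eta(\rho)]=\mathbb E\Big[(\partial_{x_d}\ln q_U)^2\,\mathbf 1\{\eta\le X_d\le1-\eta,\ |X_d-Y_d|>\eta/2\}\Big].$$
The squared derivative is a function of $(d,U,\mathbf Y)$. Given these variables, $X_d$ still has law $\nu_y$ with $y=Y_d$, because the change of measure depends only on $(U,\mathbf Y)$.

Let $\bar y$ be the point of $[0,1]$ nearest to $y$. The event in the indicator implies $|X_d-\bar y|\ge\eta/2$. Integration by parts gives
$$\int(x-\bar y)^2\,d\nu_y\le\int(x-\bar y)(x-y)\,d\nu_y\le t .$$
So the event has conditional probability at most $4t/\eta^2$, which is below $\eta^2$ for large $K$. □

Combining this reduction with the one-dimensional lemmas gives all our lower bounds.

**Theorem 2.** *Suppose $R\to R_0\in[0,\infty]$.*

*(a) $A_{\rm all}^2\ge(\pi^2-o(1))\ln K$ and $A_{\rm cvx}^2\ge(c_*-o(1))\ln K$.*

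*(b) If $0<R_0<\infty$, then $\liminf2A_{\rm all}^2/D\ge\Gamma(R_0)$ and $\liminf2A_{\rm cvx}^2/D>\Gamma(R_0)$.*

*(c) If $R_0=\infty$, then $A_{\rm all}^2\ge(\pi e-o(1))DK^{2/D}$.*

*Proof.* Apply Theorem 1 to classifiers whose areas are within $o(1)$ of the relevant infimum.

(a) Lemma 1 and (7) give $\ln K-C\le(1+O(\epsilon))a^2/\pi^2$. In particular, $a=A(f)$ for large $K$. Letting $K\to\infty$ and then $\epsilon\to0$ gives the first bound.

For convex $f$, fix $c<c_*$ and a small $\eta$. By Lemma 2, whenever $J(\rho)<2cH(\rho)$, the event $B$ occurs and $J(\rho)\le J_\eta(\rho)/\eta$. Use Lemma 1 on these outcomes, and then (9):
$$\mathbb EH(\rho)\le\Big(\frac1{2c}+\frac{\eta}{2\pi^2}\Big)\mathbb EJ(\rho).$$
Insert (7), let $K\to\infty$, and then let $\epsilon,\eta\to0$ and $c\to c_*$.

(b) Pass to a subsequence on which $2a^2/D$ tends to its lower limit $\Lambda$, which we may assume finite. Let $\epsilon,\eta\to0$ sufficiently slowly. We obtain random densities with
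$$\limsup\mathbb EJ(\rho)\le\Lambda,\qquad\liminf\mathbb EH(\rho)\ge R_0,\qquad H(\mathbb E\rho)\to0 .$$
Their laws are tight, because $J$ has compact sublevel sets. Let $\rho_\infty$ be a subsequential limit in law. Lower semicontinuity gives $\mathbb EJ(\rho_\infty)\le\Lambda$. By (2), both $\|\rho\|_\infty$ and $H(\rho)$ are bounded in $L^2$. Hence $\mathbb EH(\rho_\infty)\ge R_0$ and, by Pinsker's inequality, $\mathbb E\rho_\infty\equiv1$.

So $\rho_\infty$ is a channel and $\Lambda\ge\Gamma(R_0)$. For convex classifiers, (9) shows that $\rho_\infty$ is almost surely log-concave. Lemma 3 then gives $\Lambda>\Gamma(R_0)$.

(c) Fix $\epsilon$ and apply Lemma 4 with $\Lambda=(2+O(\epsilon))a^2/D\to\infty$. This gives $R\le\frac12\ln(\Lambda/2\pi e)+o(1)$. Rearrange and let $\epsilon\to0$. □

## 4 Algorithm for Approaching the Least Vulnerability

We build a classifier by rounding a soft one and then subdividing the classes that are too large. The rounding uses exponential clocks, as in [4, 9].

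A *soft classifier* $p$ is a finite family of smooth positive functions $p_u$ on $[0,1]^D$ that sum to $1$. It is a *softmax* if $p_u(\mathbf x)$ is proportional to $e^{\mathbf w_u\cdot\mathbf x+b_u}$. Put
$$\bar p_u=\int_{\mathcal X}p_u,\qquad j_p=\sum_u\frac{|\nabla p_u|^2}{p_u},\qquad\beta_p=\sum_u\min\{p_u,K\bar p_u\}.$$
A class is *oversized* if its volume is at least $1/K$.

**Algorithm 1:** `Round`$(p)$

1. Draw independent exponential variables $T_u$ of mean $1$.
2. Return the classifier $\mathbf x\mapsto\operatorname{argmax}_u\,p_u(\mathbf x)/T_u$.

**Algorithm 2:** `Balance`$(p,p^*)$

1. $f\leftarrow$ `Round`$(p)$.
2. While $f$ has an oversized class, draw a fresh $g\leftarrow$ `Round`$(p^*)$ and subdivide every oversized class by the classes of $g$.
3. Return $f$.

**Lemma 7.** *Let $f$ be the output of* `Round`$(p)$. *The expected area of its boundary in a Borel set $E$ is at most $\int_E\sqrt{j_p/2}$. A point $\mathbf x$ lies in an oversized class with probability at most $\beta_p(\mathbf x)$.*

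*Proof.* The boundary lies in the set where two labels $u\ne v$ tie for the maximum. Put $S=\ln(T_u/T_v)$ and $g=\ln(p_u/p_v)$. The two labels tie at $\mathbf x$ when $S=g(\mathbf x)$, and the density of $S$ at this value is $p_up_v/(p_u+p_v)^2$.

Given $S=g(\mathbf x)$, the common value $\tau=T_u/p_u=T_v/p_v$ has density $(p_u+p_v)^2\tau e^{-(p_u+p_v)\tau}$. All other ratios $T_k/p_k$ exceed $\tau$ with probability $e^{-(1-p_u-p_v)\tau}$. So the tied labels win with conditional probability $(p_u+p_v)^2$. By the coarea formula, the expected area is at most
$$\int_E\sum_{u<v}p_up_v\,|\nabla\ln p_u-\nabla\ln p_v|\le\int_E\tfrac12\sqrt{2j_p}.$$
The last step uses Cauchy–Schwarz and $\sum_u\nabla p_u=0$.

At every point, label $u$ wins with probability $p_u$. Hence class $u$ has expected volume $\bar p_u$, and it is oversized with probability at most $K\bar p_u$. The probability that it is oversized and contains $\mathbf x$ is at most $\min\{p_u(\mathbf x),K\bar p_u\}$. Sum over $u$. □

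**Theorem 3.** *Let $\alpha=\sup\sqrt{j_{p^*}/2}$, and suppose $\beta^*=\sup\beta_{p^*}<1$. Then* `Balance` *terminates almost surely, and*
$$A_{\rm all}\le\Big(\frac12\int_{\mathcal X}j_p\Big)^{1/2}+\frac\alpha{1-\beta^*}\int_{\mathcal X}\beta_p . \tag{13}$$
*If $p$ and $p^*$ are both softmax, the same bound holds for $A_{\rm lin}$.*

*Proof.* Let $E_i$ be the union of the oversized classes after $i$ passes through the loop. A point of $E_{i+1}$ lies in $E_i$ and in an oversized class of the fresh classifier $g$. By Lemma 7, $\mathbb E|E_i|\le(\beta^*)^i\int\beta_p$. Each $E_i$ is empty or has volume at least $1/K$, so the loop terminates almost surely. Pass $i+1$ adds expected area at most $\alpha\,\mathbb E|E_i|$. Summing shows that the expected area of the output is at most the right side of (13). Fix an output that meets this bound.

Suppose both inputs are softmax. Then the rounding in pass $i$ maximizes affine scores $s^{(i)}_u$. Each class of the output is described by a word $(u_0,\dots,u_r)$ of successive labels, and no such word is a prefix of another. Keep only the words whose classes have positive volume, and give each the affine score $\sum_{i\le r}\theta^is^{(i)}_{u_i}$.

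For almost every $\mathbf x$, the word of $\mathbf x$ beats each other word at the first position where they differ. It therefore wins for all small $\theta$. So, as $\theta\to0$, the classes of this linear classifier converge in measure to those of the output. All these sets are convex and the limits have nonempty interior, so their surface areas converge too. For a convex classifier, $2A(f)+2D$ is the sum of these surface areas, and hence $A(f)$ converges. The limiting volumes are strictly below $1/K$, so the linear classifier is $K$-balanced for small $\theta$. □

We call a channel *regular* if it takes finitely many values $\rho_u$, all smooth and positive. If they have probabilities $\omega_u$, then the functions $\omega_u\rho_u$ form a soft classifier of one feature.

**Corollary 1.** *(a) $A_{\rm lin}^2\le(\pi e+o(1))DK^{2/D}$.*

*(b) Fix a regular channel with $\mathbb EH(\rho)=H_0$ and $\mathbb EJ(\rho)=J_0$. If $\limsup R<H_0$, then*
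$$A_{\rm all}^2\le\Big(\frac{J_0}{2H_0}+o(1)\Big)\ln K .$$
*If the soft classifier of this channel is a softmax, the same bound holds for $A_{\rm lin}^2$.*

*Proof.* We first construct $p^*$. Fix $\theta>0$ and $n\le D$, and put $\Lambda=2\pi e^{1+\theta}K^{2/n}$. For $\mathbf u\in\mathbb R^n$, let $p_{\mathbf u}(\mathbf x)$ be the normal density at $\mathbf u$ with mean $(x_1,\dots,x_n)$ and covariance $\Lambda^{-1}I$. Then $\bar p_{\mathbf u}\le1$. With integrals over $\mathbf u$ in place of sums, we get
$$j=n\Lambda,\qquad\beta\le\mathbb E\min\big\{1,e^{(|\boldsymbol\xi|^2-(1+\theta)n)/2}\big\},$$
where $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^n$. The last bound tends to $0$ as $n\to\infty$, and it does not depend on $\mathbf x$ or $K$.

Restrict $\mathbf u$ to a finite grid and normalize. The result is a softmax. As the grid becomes fine and large, its functions $j$ and $\beta$ converge uniformly to their integral versions, being Riemann sums with Gaussian tails. So, as $n\to\infty$, there is a softmax $p^*$ with
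$$\alpha^2\le(1+o(1))\pi e^{1+\theta}nK^{2/n},\qquad\beta^*=o(1). \tag{14}$$

(a) Take $n=D$ and let $p$ have a single label. Then $j_p=0$ and $\beta_p=1$. Apply (13) and let $\theta\to0$.

(b) Take $n=\min\{D,\lceil\ln K\rceil\}$ in (14). Since $R$ is bounded, $\alpha=O(\sqrt{\ln K})$. Put $N=\lceil(1+\theta)\ln K/H_0\rceil$, which is eventually at most $D$ if $\theta$ is small. Let
$$p_{\mathbf u}(\mathbf x)=\prod_{d\le N}\omega_{u_d}\rho_{u_d}(x_d).$$
This is a softmax if its factors are. We have $\int j_p=NJ_0$ and
$$\int\beta_p=\mathbb E\min\Big\{1,K\exp\Big(-\sum_{d\le N}\ln\rho_{U_d}(X_d)\Big)\Big\},$$
where the pairs $(U_d,X_d)$ are independent with density $\omega_u\rho_u(x)$. Each summand has mean $H_0$, so $\int\beta_p\to0$ by the law of large numbers. Apply (13) and let $\theta\to0$. □

## 5 Evaluation

We now compare the construction with the lower bounds, first without restriction on the classifier and then for linear ones.

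### 5.1 Unrestricted Classifiers

**Theorem 4.** *As $K,D\to\infty$, we have $A_{\rm all}\sim\sqrt{D\,\Gamma(R)/2}$. Equivalently, the least vulnerability of a $K$-balanced classifier is*
$$\inf_f\mathbb EZ=1+(1+o(1))\sqrt{\frac{\Gamma(\ln K/D)}{2D}} .$$
*In particular, $A_{\rm all}\sim\pi\sqrt{\ln K}$ if $R\to0$, and $A_{\rm all}\sim\sqrt{\pi eD}\,K^{1/D}$ if $R\to\infty$.*

*Proof.* By passing to subsequences, we may assume $R\to R_0\in[0,\infty]$.

Let $R_0=0$. Consider the channel $\rho=1\pm\theta\cos\pi x$ with a fair sign. As $\theta\to0$, it has $H_0\sim\theta^2/4$ and $J_0\sim\pi^2\theta^2/2$. Together with Lemma 1, this shows $\Gamma(R)\sim2\pi^2R$. Corollary 1(b) and Theorem 2(a) give $A_{\rm all}^2\sim\pi^2\ln K$.

Let $0<R_0<\infty$. By continuity of $\Gamma$, there are channels with $\mathbb EH>R_0$ and with $\mathbb EJ$ arbitrarily close to $\Gamma(R_0)$. We make such a channel regular in two steps. First take its conditional expectations along increasing finite $\sigma$-algebras that generate it. By Jensen's inequality, $\mathbb EJ$ does not increase. By martingale convergence and Fatou's lemma, eventually $\mathbb EH>R_0$. Then run the heat flow for a short time, which preserves both properties by (5). Corollary 1(b) now gives $\limsup2A_{\rm all}^2/D\le\Gamma(R_0)$, matching Theorem 2(b).

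Let $R_0=\infty$. Observe a uniform feature through additive normal noise of variance $1/\Lambda$, and let $\rho$ be the posterior density. Then $\mathbb EJ=\Lambda$. The observation has density at most $1$, so $\mathbb EH\ge\frac12\ln(\Lambda/2\pi e)$. Together with Lemma 4, this shows $\Gamma(R)\sim2\pi e^{1+2R}$. Corollary 1(a) and Theorem 2(c) complete the proof. □

The trigonometric channel plays the role of the trigonometric densities in [1, 8]. For $R\to\infty$, the value corresponds to $\sqrt2$ times the area of a ball per class, which is the constant found for convex lattice tiles in [14].

Theorem 4 also holds for classifiers with exactly $K$ classes of equal volume. Take a nearly optimal $NK$-balanced classifier, with $N\to\infty$ so slowly that the asymptotic value is unchanged. Lay its classes end to end by volume on a circle of length $1$, ordering each class by $x_1$. Cut the circle into $K$ equal arcs at a uniformly random offset, and use the arcs as new classes.

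Let $v_k(s)$ be the area of the section of $\mathcal X_k$ at $x_1=s$. For almost every $s$, it is at most $|\mathcal X_k|$ plus the relative perimeter of $\mathcal X_k$. The expected added area is therefore at most
$$K\sum_k\int_0^1v_k^2\le\frac{1+2A(f)}N,$$
which is negligible.

### 5.2 Linear Classifiers

**Theorem 5.** *As $K,D\to\infty$, each of the ratios $A_{\rm lin}/A_{\rm all}$ and $A_{\rm cvx}/A_{\rm all}$ tends to $1$ if and only if $(\ln K)/D\to\infty$. More precisely, for every $R_1<\infty$ there is $\delta>0$ such that*
$$A_{\rm lin}\ge A_{\rm cvx}\ge(1+\delta)A_{\rm all} \tag{15}$$
*whenever $K$ is large enough and $\ln K\le R_1D$. If $\ln K=o(D)$, then*
$$\pi<\sqrt{c_*}\le\liminf\frac{A_{\rm cvx}}{\sqrt{\ln K}}\le\limsup\frac{A_{\rm lin}}{\sqrt{\ln K}}<3.441. \tag{16}$$

*Proof.* If $R\to\infty$, both ratios tend to $1$ by Corollary 1(a) and Theorem 4.

If (15) fails for every $\delta$, there is a sequence with $K,D\to\infty$, $A_{\rm cvx}/A_{\rm all}\to1$ and $R\to R_0\le R_1$. For $R_0>0$, this contradicts Theorems 2(b) and 4. For $R_0=0$, it contradicts Theorems 2(a) and 4, since $c_*>\pi^2$.

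It remains to prove the last inequality in (16). The channel $\rho=1\pm\tanh(2x-1)$, with a fair sign, is regular and gives a softmax. It has $J_0=4\tanh1=3.04637\ldots$ and
$$H_0=\int_0^1(z\tanh z-\ln\cosh z)\,dz=\ln\cosh1-2\int_0^1\ln\cosh z\,dz .$$
Expanding $\ln(1+e^{-2z})$ in powers of $e^{-2z}$ gives
$$H_0=\ln(4\cosh1)-1-\frac{\pi^2}{12}+\sum_{i\ge1}\frac{(-1)^{i+1}e^{-2i}}{i^2}=0.12866\ldots$$
Thus $J_0/(2H_0)<11.84<3.441^2$, and Corollary 1(b) applies. □

Before its oversized classes are subdivided, this linear classifier has weight vectors proportional to sign patterns on about $7.8\ln K$ features. It is therefore a decoder for a binary code.

Two simpler designs do worse. Halving each of $\log_2K$ features has area $\log_2K$. Imitating the Gaussian optimum, one can split the features into $K$ equal blocks and return the block with the largest sum. By the local central limit theorem, as $D\to\infty$ and then $K\to\infty$, this has area asymptotic to $\sqrt{12\ln K}\approx3.464\sqrt{\ln K}$.

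## 6 Conclusions

The least vulnerability to linear probing is governed by a trade-off between entropy and Fisher information on a single feature. Efficient densities are flat at both ends of the feature range, whereas convex classes produce log-concave ones. This conflict costs a constant factor in the number of crossings unless $K$ is superexponential in $D$, and in that case linear classifiers are asymptotically optimal.

We have not determined the exact size of the loss. The number $\delta$ in (15) comes from a compactness argument, and we do not know the best constant in (16). A natural conjecture is that restricting (4) to softmax channels gives the asymptotics of $A_{\rm lin}$.
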